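\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\kinf}{\K_{\ell_\infty}}
\newcommand{\kspec}{\K_{\mathrm{spec}}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}

\title{Barriers with Exact Conjugate Gradients\\
for the Infinity Norm and Spectral Norm Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several primal-dual interior point methods need the gradient of a conjugate barrier.
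The standard barriers of the infinity norm cone in $\R^{1+d}$ and of the spectral norm cone of $d\times n$ matrices ($d\le n$) have the optimal parameter $d+1$, and Kapelevich, Andersen and Vielma approximate their conjugate gradients by Newton's method.
We show that for every $\eps\in(0,1]$ both cones have a barrier with parameter $d+1+\eps$ whose conjugate gradient is obtained exactly from $O_\eps(d)$ real operations and one cubic equation, given a singular value decomposition in the matrix case.
For the infinity norm cone we also give a two-piece formula with parameter $d+3$.
Among separable barriers, neither $\eps$ nor the cubic can be removed.
Parameter $d+1$ forces an equation of degree at least $2^{d-1}$ when $d\ge3$.
For $k=3$ or $k\ge5$, a separable $C^k$ barrier of any parameter forces an equation of degree at least $k$ when $d\ge 2k-1$, and degree $k$ is attained.
\end{abstract}

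\section{Introduction}

An interior point method accesses each cone of a conic program through a barrier function.
On a symmetric cone, the usual barrier and its conjugate have essentially the same formula.
On other cones the conjugate is typically known only implicitly.
Its gradient is nevertheless required by the primal-dual frameworks of \cite{NTY,Nes}, and by the algorithm of Dahl and Andersen \cite{DA}, where it enters the scaling matrix.

Kapelevich, Andersen and Vielma \cite{KAV} reduce the evaluation of this \emph{conjugate gradient} to a formula or a univariate problem for seven cones.
Chen and Goulart \cite{CG} give numerical procedures for further barriers.
Zhang, Fu and Dai \cite{ZFD} respond to the cost of conjugate information by designing a scaling that avoids it.
In all of these works the barrier is fixed in advance.
Here we ask how much can be gained by choosing the barrier with its conjugate in mind.

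We consider two of the seven cones, the epigraphs of the infinity norm on $\R^d$ and of the spectral norm on $\R^{d\times n}$, where $d\le n$.
Their duals are the epigraphs of the $\ell_1$ norm and of the nuclear norm.
The standard barriers \cite{NN,Gul} have parameter $d+1$, which is optimal \cite{Hil}.
In \cite{KAV}, the conjugate gradient at a dual point $(p,r)$ is approximated by applying Newton's method to
\begin{equation}\label{eq:kav}
  pu = 1+\textstyle\sum_{i=1}^d\sqrt{1+r_i^2u^2}.
\end{equation}
We show that an arbitrarily small increase of the parameter turns this equation into a cubic.
Our constructions are the following.
\begin{description}
\item[A two-piece barrier.]
The infinity norm cone has an explicit barrier with parameter $d+3$.
Its gradient takes at most $d$ square roots.
Its conjugate gradient takes $O(d)$ arithmetic operations and comparisons, and one cubic equation (Proposition~\ref{prop:two}).
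\item[Nearly optimal barriers.]
For all $k\ge3$ and $\eps\in(0,1]$, both cones have a $C^k$ barrier with parameter $d+1+\eps$.
Its gradient takes at most $d$ equations of degree $k$.
Its conjugate gradient takes $O_{k,\eps}(d)$ operations and one equation of degree $k$ (Proposition~\ref{prop:eps}).
For matrices these operations act on the singular values, as in \cite{KAV}.
\end{description}
We do not know of an earlier barrier for the $\ell_1$ norm cone, without auxiliary variables, that has parameter $O(d)$ and an exact gradient procedure of polynomial cost.

Like the standard barrier, the new ones are \emph{separable}: the Hessian is diagonal apart from one row and column, so its inverse can be applied in linear time.
Within this class we prove matching lower bounds.
\begin{description}
\item[The parameter.]
The standard barrier is the only separable one with parameter $d+1$.
For $d\ge3$, evaluating its conjugate gradient exactly requires an equation of degree at least $2^{d-1}$ (Proposition~\ref{prop:opt}).
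\item[The degree.]
Let $k=3$ or $k\ge5$, and let $d\ge2k-1$.
Every separable $C^k$ barrier, whatever its parameter, requires an equation of degree at least $k$ (Proposition~\ref{prop:smooth}).
\end{description}
The lower bounds are for finite procedures built from arithmetic, comparisons and roots of polynomials.
All statements concern exact real arithmetic, and we make no claims about floating point performance.

Several ingredients come from elsewhere.
Gluing a quadratic to another function is familiar from finite smoothing methods for $\ell_1$ problems \cite{MN} and from penalty/barrier multiplier methods \cite{BZ}.
Our search among breakpoints is that of Brucker \cite{Bru}.
Galois theory is used to obstruct exact algorithms in \cite{Baj,BDEG,Duf}.
Equation \eqref{eq:kav} describes a line section of a $(d+1)$-ellipse, and the degree of that curve was found by Nie, Parrilo and Sturmfels \cite{NPS}.
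The two main new steps are a stability estimate for the spectral norm barrier that is uniform in the dimensions (Lemma~\ref{lem:stable}), and an argument that converts smoothness of a barrier into monodromy of its conjugate gradient (Section~\ref{sec:pf:smooth}).

\section{Preliminaries}

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$ and $t_+=\max\{t,0\}$.
Sums over $i$ run over $[d]$ unless indicated otherwise.
The Euclidean and Frobenius norms are $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\op}$.
The singular values of $W\in\R^{d\times n}$ are $\sigma_1(W),\dots,\sigma_d(W)$.
The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.
The symmetric group on $m$ letters is $\Sym_m$.
A \emph{subquotient} of a group is a quotient of one of its subgroups.
Symbols introduced inside a proof are local to that proof.

\subsection{Cones and Barrier Functions}

A $\nu$-LHSCB (logarithmically homogeneous self-concordant barrier) for a proper cone $\K$ is a convex $C^3$ function $f$ on $\intr\K$ that tends to infinity at the boundary and satisfies
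\[
  |\nabla^3f(x)[y,y,y]|\le2\bigl(\nabla^2f(x)[y,y]\bigr)^{3/2},
  \qquad f(tx)=f(x)-\nu\log t\quad(t>0).
\]
Its conjugate is $f^*(r)=\sup_x\{-\langle r,x\rangle-f(x)\}$.
We denote the gradients of $f$ and $f^*$ by $g$ and $g^*$.
We use the following facts from \cite[Chapter 2]{NN}.
The Hessian of $f$ is positive definite, and $\langle-g(x),x\rangle=\nu$.
The function $f^*$ is a $\nu$-LHSCB for $\K^*$.
The maps $-g$ and $-g^*$ are mutually inverse bijections between $\intr\K$ and $\intr\K^*$.
Finally,
\begin{equation}\label{eq:recession}
  \langle-g(x),y\rangle\ge\bigl(\nabla^2f(x)[y,y]\bigr)^{1/2}\ge1
  \qquad\text{if } y\in\K \text{ and } x-y\notin\intr\K .
\end{equation}

Our cones are
\[
  \kinf=\{(u,w)\in\R\times\R^d:u\ge\|w\|_\infty\},\qquad
  \kspec=\{(u,W)\in\R\times\R^{d\times n}:u\ge\|W\|_{\op}\}.
\]
A \emph{profile} is a function $\phi\in C^3(-1,1)$ with $\phi''>0$ and $\phi(x)\to\infty$ as $|x|\to1$.
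An LHSCB for $\kinf$ is \emph{separable} if $\partial^2f/\partial w_i\partial w_j=0$ for $i\ne j$.
Equivalently,
\begin{equation}\label{eq:f}
  f(u,w)=\textstyle\sum_i\phi_i(w_i/u)-\nu\log u
\end{equation}
for some profiles $\phi_1,\dots,\phi_d$.
If they all equal one even profile $\phi$, then $f$ is the restriction to diagonal matrices of
\begin{equation}\label{eq:F}
  F(u,W)=\textstyle\sum_i\phi(\sigma_i(W)/u)-\nu\log u .
\end{equation}
The \emph{standard barriers} $f_0$ and $F_0$ have $\nu=d+1$ and the profile $\phi_0(x)=-\log(1-x^2)$.

Let $f$ be a separable LHSCB.
Let $\xi_i:\R\to(-1,1)$ be the inverse of the increasing function $x\mapsto-\phi_i'(-x)$.
For an even profile this is simply $(\phi_i')^{-1}$.
Define
\begin{equation}\label{eq:h}
  h(u,r)=\nu/u+\textstyle\sum_ir_i\,\xi_i(ur_i).
\end{equation}
Differentiating \eqref{eq:f} shows that $-g_w(u,w)=r$ exactly when $w_i=-u\,\xi_i(ur_i)$ for all $i$, and that then $-g_u(u,w)=h(u,r)$.
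Since $-g$ is a bijection, $h(\cdot,r)$ is a decreasing bijection from $(0,\infty)$ to $(\|r\|_1,\infty)$.
For $p>\|r\|_1$ we therefore have
\begin{equation}\label{eq:gstar}
  g^*_p=-u,\qquad g^*_{r_i}=u\,\xi_i(ur_i),
  \qquad\text{where } u>0 \text{ solves } h(u,r)=p.
\end{equation}
For $f_0$ we have $\xi_i(s)=(\sqrt{1+s^2}-1)/s$, which gives \eqref{eq:kav}.

Suppose that \eqref{eq:F} is an LHSCB, and let $R=U\Diag(\sigma)V^\top$ be a singular value decomposition.
As in \cite{KAV}, the gradient formula of \cite[Theorem 3.1]{Lew} gives the conjugate gradient of $F$ at $(p,R)$:
\begin{equation}\label{eq:Gstar}
  G^*_p=g^*_p(p,\sigma),\qquad G^*_R=U\Diag(g^*_r(p,\sigma))V^\top .
\end{equation}

\subsection{Exact Procedures}

An \emph{exact procedure of degree $m$} is a finite computation tree with real inputs and arbitrary real constants.
It has three kinds of nodes.
An arithmetic node adds, subtracts, multiplies or divides.
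A branch node tests a sign.
A root node receives a nonzero complex polynomial of degree at most $m$ and returns its roots in lexicographic order.
Complex numbers are stored as pairs of reals.
In a procedure \emph{with radicals}, root nodes may also solve $z^\ell=a$ for any $\ell$.
The tree may depend on $d$, and the lower bounds place no limit on its size.

\section{Exact Conjugate Gradients}

This section states the constructions.
Their proofs are collected in Section~\ref{sec:pf:upper}.

\subsection{Spline Profiles}

Let $k\ge3$.
An even profile $\phi$ is a \emph{spline profile of degree $k$} if $\xi=(\phi')^{-1}$ has the form
\begin{equation}\label{eq:spline}
  \xi(s)=s^{1-k}\textstyle\sum_{j=0}^{J}a_j(s-t_j)_+^k\quad(s>0),
  \qquad 0=t_0<t_1<\dots<t_J .
\end{equation}
Then $\xi$ is linear near $0$ and of class $C^{k-1}$, so $\phi$ is of class $C^k$.

\begin{lemma}\label{lem:alg}
Let \eqref{eq:f} be an LHSCB in which every $\phi_i$ equals a fixed spline profile $\phi$ of degree $k$.
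Then $g^*$ can be evaluated with $O(d)$ arithmetic operations and comparisons, and one equation of degree at most $k$.
The same holds for $g$ with at most $d$ such equations.
The implied constants depend only on $k$ and $J$.
\end{lemma}

The other oracles follow without solving further equations.
With $s=\phi'(x)$ we have $\phi''(x)=1/\xi'(s)$ and $\phi(x)-\phi(0)=xs-\int_0^s\xi$.
On each piece, this integral is a rational function plus a multiple of $\log|s|$.
The Hessian of $f$ is inverted through a scalar Schur complement, which also gives the Hessian of $f^*$.

\subsection{Infinity Norm Cone}

Our simplest example has a single positive knot:
\begin{equation}\label{eq:xi2}
  \xi(s)=\frac{s^3-(s-1)_+^3}{3s^2}=
  \begin{cases} s/3, & 0<s\le1,\\[2pt] 1-\dfrac1s+\dfrac1{3s^2}, & s\ge1.\end{cases}
\end{equation}
Its profile is
\begin{equation}\label{eq:phi2}
  \phi(x)=
  \begin{cases}
    \tfrac32x^2, & |x|\le\tfrac13,\\[2pt]
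    \log s+\dfrac2{3s}-\dfrac12,
      \quad\text{where } s=\dfrac{1+\sqrt{(4|x|-1)/3}}{2(1-|x|)}, & \tfrac13\le|x|<1.
  \end{cases}
\end{equation}

\begin{proposition}\label{prop:two}
For every $d\ge1$, the function $f(u,w)=\sum_i\phi(w_i/u)-(d+3)\log u$ with the profile \eqref{eq:phi2} is a $(d+3)$-LHSCB for $\kinf$.
Let $(p,r)\in\intr\kinf^*$.
The set $I=\{i:r_i\ne0,\ h(1/|r_i|,r)\ge p\}$ can be found with $O(d)$ arithmetic operations and comparisons, and
\[
  g^*_p=-u,\qquad
  g^*_{r_i}=
  \begin{cases}
    u^2r_i/3, & i\notin I,\\[2pt]
    \sign(r_i)\Bigl(u-\dfrac1{|r_i|}+\dfrac1{3ur_i^2}\Bigr), & i\in I.
  \end{cases}
\]
Here $u$ is the unique positive root of
\begin{equation}\label{eq:cubic}
  \Bigl(\sum_{i\notin I}r_i^2\Bigr)u^3-3\Bigl(p-\sum_{i\in I}|r_i|\Bigr)u^2
  +3\bigl(d+3-|I|\bigr)u+\sum_{i\in I}\frac1{|r_i|}=0
\end{equation}
for which $I=\{i:u|r_i|\ge1\}$.
\end{proposition}

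\subsection{Spectral Norm Cone}

To approach the optimal parameter, and to treat matrices, we perturb the standard barrier.
For an even function $\eta\in C^3(-1,1)$, let
\[
  |\eta|_3=\sup_{|x|<1}\max\bigl\{|\eta''(x)|,\ (1-x^2)|\eta'''(x)|\bigr\}.
\]

\begin{lemma}\label{lem:stable}
There is an absolute constant $\kappa>0$ with the following property.
Let $\eps\in(0,1]$, and let $\phi$ be an even profile with $|\phi-\phi_0|_3\le\kappa\eps$.
Then for all $d\le n$, the function \eqref{eq:F} with $\nu=d+1+\eps$ is a $\nu$-LHSCB for $\kspec$.
\end{lemma}

Thus all $d$ terms of the barrier may be perturbed at a total cost of $\eps$ in the parameter, however large $d$ is.

\begin{lemma}\label{lem:dense}
For all $k\ge3$ and $\delta>0$ there is a spline profile $\phi$ of degree $k$ with $|\phi-\phi_0|_3\le\delta$.
\end{lemma}

\begin{proposition}\label{prop:eps}
Let $k\ge3$ and $\eps\in(0,1]$.
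There is a spline profile of degree $k$ such that, for all $d\le n$, the functions \eqref{eq:f} and \eqref{eq:F} with $\nu=d+1+\eps$ are $\nu$-LHSCBs of class $C^k$ for $\kinf$ and $\kspec$.
The conjugate gradient $g^*$ takes $O_{k,\eps}(d)$ arithmetic operations and comparisons, and one equation of degree at most $k$.
The conjugate gradient $G^*$ is obtained from it by \eqref{eq:Gstar}.
\end{proposition}

The number of knots depends only on $k$ and $\eps$.
We do not estimate it.

\section{Lower Bounds}

The bounds below are stated for $\kinf$ and proved in Section~\ref{sec:pf:lower}.
By restriction to diagonal matrices, they also apply to every LHSCB for $\kspec$ of the form \eqref{eq:F}.

\subsection{Barriers with the Optimal Parameter}

Let $m_d=2^d$ for even $d$, and $m_d=2^d-\binom{d}{(d-1)/2}$ for odd $d$.
Then $m_3=5$, $m_4=16$, and $m_d\ge2^{d-1}$ in general.

\begin{proposition}\label{prop:opt}
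Up to an additive constant, $f_0$ is the only separable LHSCB for $\kinf$ with $\nu\le d+1$.
For $d\ge3$, every exact procedure for its conjugate gradient, even with radicals, has degree at least $m_d$.
\end{proposition}

\subsection{Barriers with Any Parameter}

\begin{proposition}\label{prop:smooth}
Let $k=3$ or $k\ge5$, and let $d\ge2k-1$.
Let $f$ be a separable LHSCB of class $C^k$ for $\kinf$.
Then every exact procedure for $g^*$ has degree at least $k$.
For $k\ge5$ this also holds for procedures with radicals.
\end{proposition}

Every LHSCB is of class $C^3$.
So for $d\ge5$, square roots never suffice for a separable barrier, and the cubic in \eqref{eq:cubic} is best possible.
The value $k=4$ is excluded because quartics reduce to cubics and quadratics.
Together, Propositions~\ref{prop:eps} and~\ref{prop:smooth} show that for $d\ge9$ and $k\ge3$, a separable $C^k$ barrier with conjugate gradient computable by radicals exists exactly when $k\le4$.

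Separability cannot simply be dropped from Proposition~\ref{prop:smooth}.
The logarithmic barrier of the $2^d$ facets of $\kinf^*$ has a rational gradient, and it is the conjugate of an analytic barrier for $\kinf$.
We leave open whether a nonseparable barrier with parameter exactly $d+1$ can have exact procedures for both $g$ and $g^*$ whose degree is bounded independently of $d$.

\section{Proofs of Exact Conjugate Gradients}\label{sec:pf:upper}

By logarithmic homogeneity and orthogonal invariance, it is enough to verify self-concordance of \eqref{eq:F} at points with $u=1$ and $W=(\Diag(\sigma)\;\,0)$, where $0\le\sigma_i<1$.
Every line through such a point can be written as
\begin{equation}\label{eq:line}
  u(t)=1-tT,\qquad W(t)=u(t)W+tZ,\qquad (T,Z)\ne0 .
\end{equation}
Primes on functions of $(u,W)$ denote derivatives along this line at $t=0$.
The second and third derivatives of $-\log u(t)$ are $T^2$ and $2T^3$.
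Let $\Psi_j$ be the $j$th derivative of a function $\Psi$ at $W$ in the direction $Z$.
Since $W(t)/u(t)=W+\frac{t}{1-tT}Z$, the function $E(u,W)=\Psi(W/u)$ satisfies
\begin{equation}\label{eq:chain}
  E''=\Psi_2+2T\Psi_1,\qquad E'''=\Psi_3+6T\Psi_2+6T^2\Psi_1 .
\end{equation}
For $\kinf$ the same formulas apply with $Z$ diagonal.

\subsection{Spline Profiles}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
By \eqref{eq:h} and \eqref{eq:spline}, for $u>0$,
\begin{equation}\label{eq:pp}
  u^{k-1}\bigl(h(u,r)-p\bigr)=\nu u^{k-2}-pu^{k-1}+a_0\|r\|^2u^k
  +\sum_{i:\,r_i\ne0}\ \sum_{j=1}^Ja_jr_i^2\Bigl(u-\frac{t_j}{|r_i|}\Bigr)_+^k .
\end{equation}
We store this expression as a polynomial of degree at most $k$ together with a list of at most $Jd$ truncated powers.
Find a median $b$ of the breakpoints $t_j/|r_i|$ in the list, in linear time \cite{BFPRT}, and evaluate the expression at $b$.
If the value is nonnegative, the root is at least $b$, and we move all terms with breakpoint at most $b$ into the polynomial.
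Otherwise the root is less than $b$, and we delete all terms with breakpoint at least $b$.
In both cases the representation remains valid on an interval of positive length that contains the root and all remaining breakpoints.

Each step removes at least half of the list, so the total cost is $O(d)$.
When the list is empty, the root is the unique zero of the stored polynomial in the final interval.
Then \eqref{eq:gstar} gives $g^*$.

To evaluate $g$ we need $s=\phi'(x)$ at the $d$ points $x=|w_i|/u$.
Comparing $x$ with the numbers $\xi(t_j)$ locates the piece containing $s$.
On that piece, $s^{k-1}\xi(s)=xs^{k-1}$ is an equation of degree at most $k$.
\end{proof}

\subsection{Infinity Norm Cone}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Once $f$ is known to be an LHSCB, the remaining claims follow from \eqref{eq:gstar}, \eqref{eq:xi2} and the search in the preceding proof.
Homogeneity and the boundary behavior are clear, so we verify convexity and self-concordance.

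For a fixed index $i$, with the derivatives of $\phi$ taken at $\sigma_i$, put
\[
  y=\sqrt{\phi''}\,Z_{ii},\qquad
  \theta=\frac{\phi'}{\sqrt{\phi''}},\qquad
  \mu=\frac{\phi'''}{2(\phi'')^{3/2}} .
\]
By \eqref{eq:chain}, $f''=\sum_iQ_i+3T^2$ and $f'''/2=\sum_iC_i+3T^3$, where
\[
  Q_i=y^2+2\theta yT+T^2,\qquad C_i=\mu y^3+3y^2T+3\theta yT^2+T^3 .
\]
With $s=\phi'(\sigma_i)\ge0$ we have $\theta^2=s^2\xi'(s)$ and $\mu=-\xi''(s)/(2\xi'(s)^{3/2})$.
The two pieces of \eqref{eq:xi2} therefore give
\begin{equation}\label{eq:mu}
  \mu=0\ \text{ with }\ 0\le\theta^2\le\tfrac13,
  \qquad\text{or}\qquad
  \mu\theta^3=\tfrac12(3\theta^2-1)\ \text{ with }\ \tfrac13\le\theta^2<1 .
\end{equation}
In both cases $0\le\mu\le\frac12(3\theta-\theta^3)$.
In the second case, the gap in the upper bound is $(1-\theta^2)^3/(2\theta^3)$.
Setting $a=\theta y+T$ and $b=\sqrt{1-\theta^2}\,y$, we obtain
\begin{equation}\label{eq:QC}
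  Q_i=a^2+b^2,\qquad C_i\le a^3+\tfrac32b^2(a+T)\quad\text{if } y\ge0 .
\end{equation}
In particular $Q_i>0$ unless $y=T=0$, so $f''>0$.
Let $N=\sqrt{f''}$.
Since the line can be reversed, it suffices to prove
\begin{equation}\label{eq:goal}
  \textstyle\sum_iC_i+3T^3\le N^3 .
\end{equation}

Suppose that $T\le0$.
If $y\le0$, every term of $C_i$ is nonpositive.
If $y\ge0$, then \eqref{eq:QC} gives $C_i\le|a|^3+\frac32|a|b^2\le Q_i^{3/2}$.
Hence $C_i\le NQ_i$ for all $i$, and \eqref{eq:goal} follows.

Suppose that $T>0$, and scale the direction so that $T=1$.
Then $\sum_iQ_i=N^2-3>0$, and it suffices to show that
\[
  C_i\le\Lambda Q_i,\qquad\text{where }\Lambda=\frac{N^3-3}{N^2-3}.
\]
First let $y\ge0$.
Apply $\tr M^3\le(\tr M^2)^{3/2}$ to the symmetric $2\times2$ matrix with diagonal $(a,1)$ and off-diagonal entry $b/\sqrt2$.
With \eqref{eq:QC}, this gives $C_i\le(Q_i+1)^{3/2}-1$.
The right side is convex in $Q_i$ and vanishes at $0$, and $Q_i\le N^2-3$.
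Therefore
\[
  C_i\le\frac{(N^2-2)^{3/2}-1}{N^2-3}\,Q_i\le\Lambda Q_i ,
\]
where the last step uses $(N^2-2)^{3/2}\le N(N^2-2)\le N^3-2$.

Now let $y=-v<0$.
We have $\Lambda>\frac{15}4$, because the minimum of $N^3-\frac{15}4N^2+\frac{33}4$ over $N>0$ is $\frac7{16}$, attained at $N=\frac52$.
It remains to show that
\[
  \tfrac{15}4Q_i-C_i=\mu v^3+\tfrac34v^2-\tfrac92\theta v+\tfrac{11}4
\]
is nonnegative.
In the first case of \eqref{eq:mu}, this is a quadratic with discriminant $(81\theta^2-33)/4<0$.
In the second case, substituting $v=\theta q$ with $q>0$ gives
\[
  \tfrac12(3\theta^2-1)q^3+\tfrac34\theta^2q^2-\tfrac92\theta^2q+\tfrac{11}4 .
\]
This expression is affine in $\theta^2$.
It equals $\frac14((q-3)^2+2)$ at $\theta^2=\frac13$, and $(q-1)^2(q+\frac{11}4)$ at $\theta^2=1$.
Both values are nonnegative.
\end{proof}

\subsection{Spectral Norm Cone}

For $X\in\R^{d\times n}$, let $\hat X=\bigl(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\bigr)$.
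For even $\eta$, the function $\Psi(X)=\sum_i\eta(\sigma_i(X))$ differs from $\frac12\tr\eta(\hat X)$ by a constant.
By the Daleckii--Krein theorem \cite[Section 2.3]{Hia}, $\Psi$ is of class $C^k$ whenever $\eta$ is, and its derivatives are given by divided differences of $\eta'$:
\begin{equation}\label{eq:DK}
\begin{gathered}
  \Psi_1=\sum_i\eta'(\sigma_i)Z_{ii},\qquad
  \Psi_2=\frac12\sum_{a,b}\eta'[\lambda_a,\lambda_b]\hat Z_{ab}^2,\\
  \Psi_3=\sum_{a,b,c}\eta'[\lambda_a,\lambda_b,\lambda_c]\hat Z_{ab}\hat Z_{bc}\hat Z_{ca}.
\end{gathered}
\end{equation}
Here $\hat Z$ is written in the eigenbasis of $\hat W$ consisting of the vectors $(e_i,\pm e_i)/\sqrt2$ for $i\le d$ and $(0,e_j)$ for $j>d$.
The eigenvalues $\lambda_a$ are $\pm\sigma_i$ and $0$, and the corresponding diagonal entries of $\hat Z$ are $\pm Z_{ii}$ and $0$.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\eta=\phi-\phi_0$, and write $F=F_0-\eps\log u+E$ with $E(u,W)=\Psi(W/u)$.
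Only convexity and self-concordance need proof.
We first compute the slack in the self-concordance inequality for $F_0$.
We then show that this slack, together with the term $-\eps\log u$, absorbs $E$.

\emph{Step 1: the slack.}
Define
\[
  S=I-WW^\top,\qquad A=TI+S^{-1/2}(ZW^\top+WZ^\top)S^{-1/2},\qquad B=S^{-1/2}Z .
\]
We have $F_0=-\log\det(uI-WW^\top/u)-\log u$.
Along \eqref{eq:line}, the matrix in this determinant is
\[
  S^{1/2}\Bigl(I-tA-\frac{t^2}{1-tT}BB^\top\Bigr)S^{1/2}.
\]
Expanding the logarithm gives
\[
  F_0''=\|A\|^2+2\|B\|^2+T^2,\qquad
  \tfrac12F_0'''=\tr A^3+3\tr(ABB^\top)+3T\|B\|^2+T^3 .
\]
Let $A=\sum_i\alpha_iv_iv_i^\top$ be an eigendecomposition, let $\beta_i=\|B^\top v_i\|$, and put
\[
  M=\begin{pmatrix}T&\beta^\top\\ \beta&\Diag(\alpha)\end{pmatrix},\qquad
  N=\|M\|>0,\qquad D=\bigl(N^2-\|M\|_{\op}^2\bigr)^{1/2}.
\]
Then $F_0''=N^2$, $F_0'''/2=\tr M^3$, and $|T|\le N$.
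Hence
\begin{equation}\label{eq:slack}
  \tfrac12|F_0'''|\le N^2\sqrt{N^2-D^2}\le N^3-\tfrac12ND^2 .
\end{equation}

\emph{Step 2: directions with little slack.}
Let $\rho=D+|T|$.
We claim that
\begin{equation}\label{eq:claim}
  \|Z\|\lesssim\rho,\qquad |T|\textstyle\sum_i|Z_{ii}|\lesssim\rho^2 .
\end{equation}
By the definition of $D$, there are a vector $q=(q_0,\dots,q_d)$ and a sign with $\|M\mp qq^\top\|=D$.
Number the eigenvectors of $A$ so that $|q_1|\ge|q_j|$ for all $j\ge2$, and let $\zeta=\sum_{j\ge2}q_j^2$.
The diagonal entries of $M$ give $q_0^2\le\rho$ and $q_1^2\le\rho+|\alpha_1|$.
The zero entries of $M$ give
\[
  D^2\ge\sum_{i\in[d]}q_i^2\sum_{j\in[d]\setminus\{i\}}q_j^2\ge\zeta^2 .
\]
By the triangle inequality,
\begin{gather*}
  \|(\alpha_j)_{j\ge2}\|\le D+\zeta\le2\rho,\qquad
  \|(\beta_j)_{j\ge2}\|\le D+|q_0|\sqrt\zeta\le2\rho,\\
  \beta_1\le\rho+\sqrt{\rho(\rho+|\alpha_1|)} .
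\end{gather*}
So $A=\alpha_1v_1v_1^\top+A_1$ and $B=v_1b^\top+B_1$, with $\|b\|=\beta_1$ and $\|A_1\|,\|B_1\|\le2\rho$.
Let $y=S^{1/2}v_1$.
Since $0\prec S\preceq I$, we have $\|y\|\le1$.
The definitions of $A$ and $B$ now read
\begin{align}
  \alpha_1yy^\top+S^{1/2}A_1S^{1/2}&=TS+ZW^\top+WZ^\top,\label{eq:Aid}\\
  Z&=yb^\top+S^{1/2}B_1 .\label{eq:Bid}
\end{align}
Taking operator norms in \eqref{eq:Aid} gives $|\alpha_1|\|y\|^2\le3\rho+2\|Z\|$.
The bound on $\beta_1$ and \eqref{eq:Bid} then give
\[
  \|y\|\beta_1\le\rho+\sqrt{\rho(4\rho+2\|Z\|)},\qquad \|Z\|\le\|y\|\beta_1+2\rho .
\]
It follows that $\|Z\|\lesssim\rho$, and in turn that $|\alpha_1|\|y\|^2\lesssim\rho$ and $\|y\|\beta_1\lesssim\rho$.

Let $\omega=\sqrt{\tr S}$.
As $S$ is diagonal, \eqref{eq:Bid} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:diag}
  \textstyle\sum_i|Z_{ii}|\le\|y\|\beta_1+\omega\|B_1\|\lesssim(1+\omega)\rho .
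\end{equation}
Taking the trace in \eqref{eq:Aid} and using $\|S\|\le\omega$, we get
\[
  |T|\omega^2\le|\alpha_1|\|y\|^2+\omega\|A_1\|+2\textstyle\sum_i|Z_{ii}|\lesssim(1+\omega)\rho .
\]
Since also $|T|\le\rho$, we have $|T|(1+\omega)^2\lesssim(1+\omega)\rho$, that is, $|T|(1+\omega)\lesssim\rho$.
Together with \eqref{eq:diag}, this proves \eqref{eq:claim}.

\emph{Step 3: the perturbation.}
On $(-1,1)$, both $|\eta'|$ and $|\eta''|$ are at most $|\eta|_3$.
So \eqref{eq:DK} and \eqref{eq:claim} give
\begin{equation}\label{eq:psi12}
  |T\Psi_1|+|\Psi_2|\lesssim|\eta|_3\,\rho^2 .
\end{equation}
To bound $\Psi_3$, define two matrices $K^+$ and $K^-$ by
\[
  K^\pm_{ab}=\frac{|\hat Z_{ab}|}{\sqrt{(1\pm\lambda_a)(1\pm\lambda_b)}} .
\]
Apply \eqref{eq:chain} and \eqref{eq:DK} to $\phi_0$, whose derivative is $\frac1{1-x}-\frac1{1+x}$.
The result is
\[
  N^2=\tfrac12\sum_{a\ne b}\bigl((K^+_{ab})^2+(K^-_{ab})^2\bigr)+T^2+\sum_iQ_i ,
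\]
where $Q_i=\phi_0''(\sigma_i)Z_{ii}^2+2T\phi_0'(\sigma_i)Z_{ii}+T^2$.
Each $Q_i$ is nonnegative, because $\phi_0''\ge(\phi_0')^2$.
Moreover,
\[
  Q_i+T^2=\Bigl(T+\frac{Z_{ii}}{1-\sigma_i}\Bigr)^2+\Bigl(T-\frac{Z_{ii}}{1+\sigma_i}\Bigr)^2 .
\]
So the diagonal entries of $K^\pm$ are at most $2N$, and the off-diagonal part has Frobenius norm at most $\sqrt2N$.
Hence $\|K^\pm\|_{\op}\le4N$.

By the Hermite--Genocchi formula, $\eta'[\lambda_a,\lambda_b,\lambda_c]$ is the integral of $\eta'''(x)$ over the simplex $t_1+t_2+t_3=1$, $t\ge0$, where $x=t_1\lambda_a+t_2\lambda_b+t_3\lambda_c$.
We have
\[
  |\eta'''(x)|\le\frac{|\eta|_3}2\sum_\pm\frac1{1\pm x},\qquad
  1\pm x\ge2\sqrt{t_1t_2(1\pm\lambda_a)(1\pm\lambda_b)} ,
\]
and $(t_1t_2)^{-1/2}$ is integrable on the simplex.
Therefore
\[
  |\Psi_3|\lesssim|\eta|_3\sum_\pm\sum_{a,b,c}K^\pm_{ab}|\hat Z_{bc}||\hat Z_{ca}|
  \le|\eta|_3\sum_\pm\|K^\pm\|_{\op}\|\hat Z\|^2\lesssim|\eta|_3N\rho^2 .
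\]
With \eqref{eq:chain} and \eqref{eq:psi12}, we conclude that $|E''|\lesssim|\eta|_3\rho^2$ and $|E'''|\lesssim|\eta|_3N\rho^2$.

\emph{Step 4: conclusion.}
Let $\Delta=D^2+\eps T^2$, so that $\Delta\ge\eps\rho^2/2$.
If $\kappa$ is a small enough absolute constant, then $|\eta|_3\le\kappa\eps$ implies $|E''|\le\Delta/8$ and $|E'''|\le N\Delta/8$.
Thus
\[
  F''\ge N^2+\eps T^2-\Delta/8>0 .
\]
The tangent line of $t\mapsto t^{3/2}$ at $N^2$ gives the first of the following inequalities, and \eqref{eq:slack} gives the second:
\[
  (F'')^{3/2}\ge N^3+\tfrac32N\bigl(\eps T^2-\tfrac18\Delta\bigr),\qquad
  \tfrac12|F'''|\le N^3-\tfrac12ND^2+\eps NT^2+\tfrac1{16}N\Delta .
\]
The first right side exceeds the second by $N\Delta/4\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
We first modify $\phi_0$ near $0$ and near $\pm1$.
Let
\[
  \psi_0(x)=2x-\phi_0'(x),\qquad \psi_1(x)=\frac{1+\sqrt{2x-1}}{2(1-x)}-\phi_0'(x).
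\]
The function $\psi_0$ is analytic at $0$, with leading term $-2x^3$.
The function $\psi_1$ extends analytically to $1$, with leading term $-(1-x)^2/8$.
Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
For $0<\tau<1/8$, define an even function $\tilde\phi$ by $\tilde\phi(0)=0$ and
\[
  \tilde\phi'(x)=\phi_0'(x)+\chi(x/\tau)\psi_0(x)+\chi((1-x)/\tau)\psi_1(x)\qquad(0\le x<1),
\]
where the last term is taken to be zero for $x\le1-2\tau$.
The first two derivatives of the first correction are $O(\tau^2)$ and $O(\tau)$.
Those of the second are $O(\tau)$ and $O(1)$, and they vanish unless $1-x\le2\tau$.
Hence $|\tilde\phi-\phi_0|_3=O(\tau)$.
Fix $\tau$ so that this quantity is at most $\min\{\delta/2,1\}$.
Since $\phi_0''\ge2$, the function $\tilde\phi$ is a smooth profile.

The inverse $\tilde\xi$ of $\tilde\phi'$ equals $s/2$ for small $s>0$, and $1-1/s+1/(2s^2)$ for large $s$.
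Since $k\ge3$, the function $\tilde P(s)=s^{k-1}\tilde\xi(s)$ is a polynomial of degree at most $k$ in each of these two ranges.
So $\tilde P^{(k+1)}$ is supported in some interval $[a,b]\subset(0,\infty)$, and Taylor's formula gives
\[
  \tilde P(s)=\frac{s^k}2+\frac1{k!}\int_a^b(s-t)_+^k\,\tilde P^{(k+1)}(t)\,dt .
\]
Divide $[a,b]$ into $\ell$ equal cells.
On each cell, replace the measure $\tilde P^{(k+1)}(t)\,dt$ by signed point masses at $k+1$ equally spaced points.
Choose the masses so that polynomials of degree at most $k$ have the same integrals as before.
They are integrals of Lagrange polynomials, and so are $O(1/\ell)$.
Let $P$ be the resulting spline.
Then $\xi(s)=s^{1-k}P(s)$ has the form \eqref{eq:spline}.

For $j\le2$, the function $t\mapsto(s-t)_+^{k-j}$ is a polynomial on every cell whose interior does not contain $s$.
Such cells contribute nothing to $P^{(j)}(s)-\tilde P^{(j)}(s)$.
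The remaining cell, if there is one, contributes $O(\ell^{-2})$.
Thus $\xi=\tilde\xi$ on $(0,a]\cup[b,\infty)$, and $\xi\to\tilde\xi$ in $C^2[a,b]$ as $\ell\to\infty$.
For large $\ell$ we have $\xi'>0$, so $\xi$ defines a spline profile $\phi$.
On $[0,1)$, the derivative $\phi'$ agrees with $\tilde\phi'$ outside the compact interval $[\tilde\xi(a),\tilde\xi(b)]$, and converges to it in $C^2$ on that interval.
Hence $|\phi-\tilde\phi|_3\le\delta/2$ for large $\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
Take the profile from Lemma~\ref{lem:dense} with $\delta=\kappa\eps$.
Then $F$ is of class $C^k$, and it is an LHSCB by Lemma~\ref{lem:stable}.
The same holds for its restriction $f$.
The operation count is Lemma~\ref{lem:alg}.
\end{proof}

\section{Proofs of Lower Bounds}\label{sec:pf:lower}

A function computed by an exact procedure is semialgebraic.
Suppose that $g^*$ is semialgebraic, and analytic on a connected open set $\Omega$.
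Let $\Gamma_\Omega$ be the Galois group of the normal closure of $\CC(p,r,g^*|_\Omega)$ over $\CC(p,r)$.
We use the fact that the Galois group of a dominant map between irreducible complex varieties of equal dimension is its monodromy group \cite[Section I]{Har}.
We also need the following standard obstruction; compare \cite{Baj,BDEG,Duf}.

\begin{lemma}\label{lem:galois}
Suppose that $\Sym_k$ is a subquotient of $\Gamma_\Omega$, where $k=3$ or $k\ge5$.
Then every exact procedure for $g^*$ has degree at least $k$.
For $k\ge5$ this also holds for procedures with radicals.
\end{lemma}

\begin{proof}
Consider a procedure of degree $m$.
On some ball in $\Omega$ it follows a single path, and all of its intermediate results are analytic.
A root node adjoins the roots of a polynomial and of its complex conjugate.
So $g^*$ lies in a tower of Galois extensions of $\CC(p,r)$ whose groups are subgroups of $\Sym_m$, or cyclic in the case of radicals.
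Every simple subquotient of $\Gamma_\Omega$ is a subquotient of one of these groups.
The alternating group on $k$ letters is simple, and it is not cyclic for $k\ge5$.
Hence $k!/2\le m!$, which forces $m\ge k$.
\end{proof}

\subsection{Barriers with the Optimal Parameter}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
For uniqueness, we examine equality in the usual lower bound argument of \cite[Section 2.3]{NN}.
Fix $x\in(-1,1)$ and $0<\delta<1/d$.
Let $v_\pm=(1,w)$ with $w=(\pm1,1,\dots,1)$.
For $j\ge2$, let $v_j=(1,w)$ with $w_1=x$, $w_j=-1$, and all other entries equal to $1$.
Consider
\[
  \bar v=\delta\sum_{j\ge2}v_j+\bigl(1-(d-1)\delta\bigr)\Bigl(\frac{1+x}2v_++\frac{1-x}2v_-\Bigr)
  =(1,x,1-2\delta,\dots,1-2\delta).
\]
None of the points $\bar v-\delta v_j$ and $\bar v-\frac{1\pm x}2v_\pm$ lies in $\intr\kinf$.
By \eqref{eq:recession}, the numbers $a_\pm=\frac{1\pm x}2\langle-g(\bar v),v_\pm\rangle$ are at least $1$, and
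\[
  \nu=\langle-g(\bar v),\bar v\rangle\ge d-1+\bigl(1-(d-1)\delta\bigr)(a_++a_-).
\]
If $\nu\le d+1$, then letting $\delta\to0$ shows that $\nu=d+1$ and $a_\pm\to1$.
By separability, for every $\delta$,
\[
  \phi_1'(x)=\tfrac12\langle g(\bar v),v_+-v_-\rangle=\frac{a_-}{1-x}-\frac{a_+}{1+x}.
\]
Hence $\phi_1'=\phi_0'$.
The same argument applies to every index.

We now show that the Galois group for $f_0$ is $\Sym_{m_d}$ when $d\ge3$.
Lemma~\ref{lem:galois} then completes the proof.
Let $z=1/u$ and $y_i=\sqrt{z^2+r_i^2}$.
By \eqref{eq:kav} and \eqref{eq:gstar}, we have $\CC(p,r,g^*)=\CC(r,z,y)$ and
\[
  p=P(z,y)\coloneqq z+\textstyle\sum_iy_i .
\]
Fix a generic $r\in\CC^d$.
The polynomials $z^2+r_i^2$ are squarefree and pairwise coprime.
So the curve defined by $y_i^2=z^2+r_i^2$, $i\in[d]$, is smooth and irreducible.
It suffices to show that $P$ has degree $m_d$ and full symmetric monodromy on the completion of this curve.

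The points at infinity are indexed by signs $\varsigma\in\{\pm1\}^d$.
At each of them $1/z$ is a local coordinate, and
\[
  P=\Bigl(1+\sum_i\varsigma_i\Bigr)z+\frac1{2z}\sum_i\varsigma_ir_i^2+O(z^{-3}).
\]
So $m_d$ of these points are simple poles, and the others are simple zeros.
In particular, $P$ has degree $m_d$.

At an affine point with $y_i=0$, the function $y_i$ is a local coordinate and $dP=dy_i\ne0$.
At all other affine points, $z$ is a local coordinate, and
\[
  P'=1+z\textstyle\sum_iy_i^{-1},\qquad P''=\sum_iy_i^{-1}-z^2\sum_iy_i^{-3}.
\]
At a critical point, $y$ determines $z$.
The critical point is degenerate only if $(\sum_iy_i^{-1})^3=\sum_iy_i^{-3}$.
For $d\ge2$ this confines $(z,y)$ to a set of dimension less than $d$, so it does not happen for generic $r$.
The critical points therefore vary holomorphically with $r$.
A critical value $c$ satisfies $\partial c/\partial r_i=r_i/y_i$.
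Two critical points whose values agree for generic $r$ thus have the same $y$, and so they coincide.

It follows that the monodromy around each branch point is a transposition.
The monodromy group is transitive and generated by transpositions, so it is $\Sym_{m_d}$.
\end{proof}

\subsection{Barriers with Any Parameter}\label{sec:pf:smooth}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
We find a complex point at which $k$ roots of $h(u,r)=p$ collide and can be perturbed freely.
Loops near this point then permute these roots arbitrarily.

Suppose that $g^*$ has an exact procedure.
Then $g^*$, $g$ and all $\xi_i$ are semialgebraic.
So after finitely many points are removed, $(0,\infty)$ splits into open intervals on which $\xi_i$ is analytic and algebraic.
We call these intervals the \emph{pieces} of index $i$.
On the pieces, define
\[
  \gamma_i(s)=\bigl(s^{j+1}\xi_i^{(j)}(s)\bigr)_{j\in[k]}\in\R^k .
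\]
Let $V_i\subseteq\R^k$ be the span of the tangent vectors $\gamma_i'(s)$, taken over all pieces.
Let $\pi$ be the projection that deletes the $k$th coordinate.

\emph{Step 1: consequences of smoothness.}
We prove two statements for each $i$.
\begin{enumerate}
\item[(a)] For $\lambda\in\R^k\setminus\{0\}$, the function $\langle\lambda,\gamma_i\rangle$ is not constant on the union of the pieces.
\item[(b)] $\pi V_i=\R^{k-1}$.
\end{enumerate}
Suppose that (a) fails.
The Puiseux series of the bounded function $\xi_i$ at $0^+$ has nonnegative exponents.
So $\gamma_i(s)\to0$ as $s\downarrow0$, and the constant is $0$.
Off a finite set, the function $t\mapsto\xi_i(e^t)$ then solves a nontrivial homogeneous linear differential equation with constant coefficients, of order at most $k$.
This function is of class $C^{k-1}$, so by uniqueness for initial value problems it is a solution on all of $\R$.
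A bounded solution is a linear combination of functions $\cos\omega t$ and $\sin\omega t$, and it cannot be strictly increasing.
This contradiction proves (a).

If (b) fails, then some $\lambda\ne0$ with $\lambda_k=0$ is orthogonal to $V_i$.
The function $\langle\lambda,\gamma_i\rangle$ is then constant on each piece.
It is also continuous on $(0,\infty)$, because $\xi_i\in C^{k-1}$.
This contradicts (a).

\emph{Step 2: complexification.}
Suppose that one piece has been selected for each index.
Let $\mathcal C_i$ be the irreducible complex curve containing the graph of $\xi_i$ over the selected piece.
Remove from it the finitely many points at which the argument $s_i$ is not a local coordinate.
Then $\xi_i$ and $\gamma_i$ are regular on $\mathcal C_i$.
The variety
\[
  L=(\CC\setminus\{0\})\times\mathcal C_1\times\dots\times\mathcal C_d
\]
is smooth and irreducible, with local coordinates $u$ and $r_i=s_i/u$.
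Formula \eqref{eq:h} defines a map $\Pi=(h,r):L\to\CC^{1+d}$.

Take a small open set of real points of $L$, with $u>0$ and with the other components on the selected graphs.
By \eqref{eq:gstar}, $\Pi$ maps it onto a connected open set $\Omega\subset\intr\kinf^*$ on which $g^*$ is analytic, and $p,r,g^*$ generate the function field of $L$.
Hence $\Gamma_\Omega$ is the monodromy group of $\Pi$.

Differentiating $h$ in $u$ at fixed $r$ gives
\[
  \Theta\coloneqq\bigl(u^{j+1}\partial_u^jh\bigr)_{j\in[k]}=c+\textstyle\sum_i\gamma_i,
  \qquad c_j=(-1)^jj!\,\nu .
\]
Call a point of $L$ \emph{good} if at that point $\pi\Theta=0$, $\Theta_k\ne0$, and the vectors $\pi\gamma_1',\dots,\pi\gamma_d'$ span $\CC^{k-1}$.

\emph{Step 3: some selection of pieces has a good point.}
We use two observations.
First, let $I$ be any set of $k-1$ indices.
By (b), we can choose tangent vectors $\gamma_i'(s_i)$ for $i\in I$, one after another, so that their projections are linearly independent.
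Hence pieces can be selected so that $\sum_{i\in I}\pi\gamma_i$ is a dominant map from $\prod_{i\in I}\mathcal C_i$ to $\CC^{k-1}$.
We call such a selection \emph{adapted} to $I$.
Second, two dominant maps from smooth irreducible varieties to the same affine space take a common value at points where both are submersions.
Indeed, for each map the values taken at such points contain a nonempty Zariski open set.

Suppose first that $V_1,\dots,V_d$ all equal one hyperplane $\lambda^\perp$.
Since $d\ge2k-1$, there are disjoint sets $I_1,I_2$ of size $k-1$ and an index $b$ outside both.
Select pieces adapted to $I_1$ and to $I_2$, and select arbitrary pieces for the remaining indices other than $b$.
For each choice of the piece of index $b$, the function $\langle\lambda,\Theta\rangle$ is constant on $L$.
By (a), some choice makes this constant nonzero.
Fix points of $\mathcal C_i$ for $i\notin I_1\cup I_2$, and let $\bar c=c+\sum_{i\notin I_1\cup I_2}\gamma_i$.
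Apply the second observation to the maps
\[
  \textstyle\sum_{i\in I_1}\pi\gamma_i\qquad\text{and}\qquad-\pi\bar c-\sum_{i\in I_2}\pi\gamma_i .
\]
We obtain a point at which $\pi\Theta=0$ and the vectors $\pi\gamma_i'$ span $\CC^{k-1}$.
It is good because $\langle\lambda,\Theta\rangle\ne0$.

Now suppose that the $V_i$ do not all equal one hyperplane.
By (b), each has dimension at least $k-1$.
So there are indices $a\ne b$ and a nonzero tangent vector $v$ of $\gamma_a$ with $V_b+\R v=\R^k$.
Using $k-2$ further indices other than $a$ and $b$, extend $v$ to $k-1$ independent tangent vectors, one for each index.
Their span is a hyperplane containing $v$, so some tangent vector of $\gamma_b$ lies outside it.
This gives a set $I_1$ of $k$ indices, and pieces for which $\sum_{i\in I_1}\gamma_i$ is a dominant map to $\CC^k$.
Choose a disjoint set $I_2$ of $k-1$ indices, with adapted pieces.
Fix pieces and points for the remaining indices, and define $\bar c$ as before.
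The map
\[
  (0,\dots,0,t)-\bar c-\textstyle\sum_{i\in I_2}\gamma_i,\qquad t\in\CC\setminus\{0\},
\]
is also dominant to $\CC^k$.
The second observation, applied to this map and to $\sum_{i\in I_1}\gamma_i$, again yields a good point.

\emph{Step 4: monodromy near a good point.}
Let $(u^0,r^0)$ be the local coordinates of a good point.
Put $p^0=h(u^0,r^0)$ and $z=u-u^0$.
The function $h(\cdot,r^0)-p^0$ has a zero of order exactly $k$ at $u^0$.
By the Weierstrass preparation theorem, locally
\[
  h(u,r)-p=U(z,p,r)\Bigl(z^k+\sum_{j=0}^{k-1}b_j(p,r)z^j\Bigr),
\]
where $U$ is holomorphic and nonvanishing, and $b_j(p^0,r^0)=0$.
Taking differentials in $(p,r)$ at $(p^0,r^0)$ gives
\[
  d(h-p)\equiv U\sum_{j=0}^{k-1}z^j\,db_j\pmod{z^k}.
\]
On the left, the coefficients of $z,\dots,z^{k-1}$ are independent linear forms in $dr$, because the vectors $\partial(\pi\Theta)/\partial r_i=u\,\pi\gamma_i'$ span $\CC^{k-1}$.
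The constant coefficient is the only one that involves $dp$.
So all $k$ coefficients are independent.
As $U$ is invertible modulo $z^k$, the forms $db_0,\dots,db_{k-1}$ are independent too.

Thus $b_0,\dots,b_{k-1}$ are part of a local coordinate system at $(p^0,r^0)$.
Every permutation of the $k$ small roots of $z^k+\sum_jb_jz^j$ is therefore induced by a loop near $(p^0,r^0)$.
After a small perturbation, these loops avoid the proper algebraic subset over which $\Pi$ fails to be a covering.
They generate a subgroup of $\Gamma_\Omega$ that preserves $k$ sheets of $\Pi$ and acts on them as $\Sym_k$.
Lemma~\ref{lem:galois} completes the proof.
\end{proof}

\end{document}
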